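# Rounding as Fine-Tuning: An Exact Analysis of DiscQuant for Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent rounding uses calibration samples to decide which weights of a network go up and which go down. Chee et al. proved that a random walk from discrepancy theory does this with small error for the *linearized* network. The algorithm they run in practice, DiscQuant, minimizes the true non-convex loss plus a linear term, and it came without a guarantee.

We show that on a randomly shifted grid, DiscQuant has the same output distribution as a procedure with no rounding in it: *add uniform noise to the weights, then fine-tune in full precision*. The identity is exact for every smooth convex loss, in every dimension and at every grid step. For non-convex losses, with weight decay and warm starts, it holds up to a small total variation error. Curvature has to be controlled only near randomly perturbed weights.

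The identity reduces generalization for rounding to generalization for ordinary learning. We use it to bound the true KL divergence of the rounded network on unseen data, with a number of samples that has no explicit dependence on the number of weights. The bound applies to wide deep networks whose grid step is as large as the weights themselves.

## 1 Introduction

Post-training quantization fixes a grid of low-precision values and then rounds the weights $w\in\mathbb R^n$ of a trained network to it. Good rounding methods make $n$ binary decisions using $m\ll n$ calibration samples. It is not clear why the result should work on new data.

Chee et al. (2025) studied this question for a whole network at once. They replaced the change in loss by its first-order term $\langle g,\hat w-w\rangle$, where $g$ is a per-sample gradient. Assuming that the gradient covariance has eigenvalues $O(k^{-\alpha})$ with $\alpha>1$, and a fourth moment condition, they showed that the Lovett–Meka walk rounds all but $O(m)$ weights with squared first-order error $O(m^{-\min\{1/2,\alpha-1\}}\log^2 n)$.

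Their practical algorithm is different. Measure each weight in units of its grid step, and let $y\in[0,1]^n$ be the position of $w$ inside its grid cell. Let $\Phi(e)$ be the calibration loss of the network with weights $w+e$. DiscQuant solves

$$\min_{x\in[0,1]^n}\ \lambda\langle \mathbf 1-2y,\,x\rangle+\Phi(x-y).\tag{R}$$

The linear term was proposed as a heuristic for finding a nearby, almost integral point. Their theorem covers neither this objective nor the nonlinear network.

We show that this particular linear term has an exact meaning. Shift the grid at random, so that $y$ is uniform, and let $\xi$ be uniform on $[-\frac12,\frac12]^n$. For convex $\Phi$, the error $x-y$ of (R) has the same distribution as the solution of

$$\min_{\|e-\xi\|_\infty\le 1/2}\ \lambda\|e-\xi\|^2+\Phi(e).\tag{F}$$

Problem (F) perturbs the weights by noise that is independent of the data, and then repairs the damage by regularized fine-tuning. It involves no grid. We extend this identity to non-convex losses and obtain the following.

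**Theorem 1.1 (Informal).** *Suppose that near randomly perturbed weights, the logits of a network have squared gradient norm at most $\beta$ and Hessian operator norm $O(\kappa)$. Suppose that a correction of Euclidean length $\rho$ brings the loss of the perturbed network down to $\varepsilon$. Given $m=O(\beta\rho^2/\varepsilon)$ samples, DiscQuant with weight decay and warm starts rounds all but $O(m+\kappa mn/\beta)$ weights, and its true KL divergence on unseen data is $O(\varepsilon)$.*

The rounding error has length of order $\sqrt n$. We need the curvature bound only on a random ball of radius $O(m/\sqrt\beta)$, and we never expand the network around $w$.

Our results are as follows.

- **An equivalence.** We identify the output distribution of DiscQuant, exactly for convex losses (Theorem 3.3) and in total variation for non-convex ones (Theorem 3.4).
- **Generalization without linearization.** We bound the true test loss by twice the cost of repairing random noise (Theorem 3.5). For convex losses, DiscQuant competes with every rounding (Corollary 3.6).
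- **Applications.** We verify the curvature hypothesis for wide deep networks and bound their error by a gradient spectrum and a bias term (Theorem 5.1). We also give a version for lattice vector quantizers (Corollary 5.2).

## 2 Related Work

### 2.1 Quantization Grids

On a randomly shifted lattice, the error of round-to-nearest (RTN) is uniform on the Voronoi cell and independent of the input (Zamir and Feder, 1996). This justifies training with additive noise (Agustsson and Theis, 2020). In that setting the noise comes after the optimization, so it cannot be corrected. In (F) the optimization sees the noise and cancels its effect.

Lattice codebooks are used for language models by Tseng et al. (2024). Harbuzova et al. (2026) prove the existence of codebooks that are nearly optimal for all quadratic losses.

### 2.2 Rounding

GPTQ (Frantar et al., 2023) and AdaRound (Nagel et al., 2020) work one layer at a time. George and Saab (2026) prove generalization bounds for the layerwise problem solved by GPTQ. Lybrand and Saab (2021) analyze a greedy rule for single neurons, and Zhang and Saab (2023) propagate layerwise errors through a network. Our closest predecessor is Chee et al. (2025). We know of no earlier generalization guarantee for their objective with the true loss.

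### 2.3 Discrepancy Theory and Tilings

Partial colorings can be found by a random walk (Lovett and Meka, 2012), by a random linear objective (Eldan and Singh, 2018), or by projecting a random point (Rothvoss, 2014). Theorem 3.3 equates a method of the second kind with one of the third.

Our proof adds up principal minors as volumes. For linear maps, this idea appears in the periodic tilings of Kramer and Schlottmann (1989) and McDonough (2021). Replacing a random potential by a random force through such a determinant is reminiscent of dimensional reduction in physics (Parisi and Sourlas, 1979).

Two further ingredients are adapted from earlier work. The stability argument in Appendix C follows Bousquet and Elisseeff (2002) and Shalev-Shwartz and Ben-David (2014, Chapter 13). The Hessian estimate in Appendix D follows Liu et al. (2020).

## 3 Connections to Fine-Tuning

The weights $w$ are fixed and arbitrary. Each coordinate has an equally spaced grid that brackets it, shifted by an independent uniform offset known to the decoder. Then $y$ is uniform on $[0,1]^n$, and the loss $\Phi$ does not depend on $y$.

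Throughout, $\lambda>0$ and $\xi$ is uniform on $Q=[-\frac12,\frac12]^n$. We write $\mathrm{frac}(x)=\{i:0<x_i<1\}$, and $\mathrm{Ball}(z,R)$ for a closed Euclidean ball. Minimizers are exact and are chosen measurably. We separate two questions.

**Question 3.1.** What is the distribution of the error $x-y$, and how many weights remain fractional?

**Question 3.2.** When is the true loss of the resulting network small on unseen samples?

### 3.1 Identifying the output (Question 3.1)

Consider one weight, and suppose the constraint in (F) is inactive. A given error $e$ can arise from (R) in two ways. If the weight is rounded, then $y=-e \bmod 1$, which contributes density $1$. If it is fractional, then $y=\frac12+\Phi'(e)/2\lambda$, which contributes density $\Phi''(e)/2\lambda$.

In (F), the same error arises from $\xi=e+\Phi'(e)/2\lambda$. This has density $1+\Phi''(e)/2\lambda$, the sum of the two contributions. In $n$ dimensions there are $2^n$ cases, and they add up in the same way.

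For $H\succeq0$, let $\mathrm{df}(H)=\mathrm{Tr}\,H(I+H)^{-1}$. This is at most both the rank and the trace of $H$.

**Theorem 3.3.** *Let $\Phi\in C^2(\mathbb R^n)$ be convex. Let $x$ minimize (R) and let $T(\xi)$ minimize (F). Then $x-y$ and $T(\xi)$ have the same distribution, and*

$$\mathbb E|\mathrm{frac}(x)|\le \mathbb E\,\mathrm{df}\big(\nabla^2\Phi(T(\xi))/2\lambda\big).$$

Now let $L$ be a non-convex calibration loss. Fix $\beta,\kappa>0$ and set

$$a=\frac{\lambda}{\lambda+\kappa},\qquad r=\frac{\sqrt\beta}{\lambda},\qquad K=\Big\lfloor\frac{2\lambda}{\kappa}\Big\rfloor+1 .$$

We add the weight decay term $\kappa\|e\|^2$, which pulls towards $w$. In (F) this shrinks the noise by the factor $a$, because

$$\lambda\|e-\xi\|^2+\kappa\|e\|^2=(\lambda+\kappa)\|e-a\xi\|^2+a\kappa\|\xi\|^2.\tag{1}$$

Call $L$ *regular* on a set if at every point of that set

$$\|\nabla L\|^2\le4\beta,\qquad \nabla^2L\succeq-\kappa I,\qquad \mathrm{Tr}\,\nabla^2L\le\beta+\kappa n .$$

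**Theorem 3.4.** *Let $L\in C^2(\mathbb R^n)$, and suppose that $L$ is regular on $\mathrm{Ball}(a\xi,4r)$ with probability at least $1-\delta$. Let $T(\xi)$ minimize (F) with $\Phi=L+\kappa\|\cdot\|^2$, subject also to $e\in\mathrm{Ball}(a\xi,r)$.*

*The output $x$ of the algorithm in Section 4 can be coupled with $\xi$ so that*

$$x-y=T(\xi)$$

*on an event $\mathcal E$ of probability at least $1-(K+1)\delta$. On $\mathcal E$, every program solved by the algorithm is strongly convex. Moreover,*

$$\mathbb E\big[|\mathrm{frac}(x)|\,\mathbf 1_{\mathcal E}\big]\le\frac{\beta+3\kappa n}{2\lambda}.$$

Outside the random ball, the loss may have arbitrary curvature and many local minima. Proposition A.3 gives a weaker comparison that holds for every local minimizer of (R), with no curvature assumption.

### 3.2 Bounding the true generalization error (Question 3.2)

Let $f_t(e;s)$ be the logit of token $t$ on input $s$ when the weights are $w+e$. We assume it is $C^2$ in $e$. Define

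$$\ell(e;s)=D_{KL}\big(p_w(\cdot|s)\,\|\,p_{w+e}(\cdot|s)\big),\qquad L_{\mathcal D}(e)=\mathbb E_{s\sim\mathcal D}\,\ell(e;s).$$

The algorithm receives $L=\frac1m\sum_j\ell(\cdot\,;s_j)$ for independent samples $s_1,\dots,s_m\sim\mathcal D$.

Call a pair $(\xi,s)$ *good* if all logits satisfy $\|\nabla f_t\|^2\le\beta$ and $\|\nabla^2f_t\|_{\rm op}\le\kappa/2$ on $\mathrm{Ball}(a\xi,4r)$. The *repair cost* of the noise $\xi$ is

$$\mathrm{rep}(\xi)=\inf_{\|u\|_\infty\le a/2}\ L_{\mathcal D}(a\xi+u)+(\lambda+\kappa)\|u\|^2 .$$

This quantity involves only the full-precision network and the data distribution.

**Theorem 3.5.** *Let $m\ge3$ and $\lambda=3\beta/m$. Suppose that $(\xi,s)$ is good with probability at least $1-\delta$, and put $\delta'=(K+3)m\delta$. For a fresh sample $s\sim\mathcal D$, the output $x$ of the algorithm in Section 4 satisfies*

1. $\displaystyle \mathbb E|\mathrm{frac}(x)|\le \frac m6+\Big(\frac{\kappa m}{2\beta}+\delta'\Big)n$;
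2. $\displaystyle \mathbb E\min\{1,\ell(x-y;s)\}\le 2\,\mathbb E\min\{1,\mathrm{rep}(\xi)\}+\delta'$.

If $\kappa\le\lambda$ and admissible corrections of length $\rho$ achieve average loss $\varepsilon$, the second bound is at most $2\varepsilon+12\beta\rho^2/m+\delta'$. This is Theorem 1.1.

For convex losses, no truncation, weight decay or warm start is needed. We can also compare with the best rounding that knows $\mathcal D$.

**Corollary 3.6.** *Let $\ell(\cdot\,;s)\ge0$ be any convex $C^2$ losses with $\|\nabla\ell\|^2\le2\beta\ell$ and $L_{\mathcal D}$ finite. Let $x$ minimize (R) with $\Phi=L$ and $\lambda=3\beta/m$. Then*

$$\mathbb E\,L_{\mathcal D}(x-y)\le2\,\mathbb E\min_{z\in\{0,1\}^n}\Big[L_{\mathcal D}(z-y)+\frac{3\beta}{m}\big(\|z-y\|^2-\|x^{\rm RTN}-y\|^2\big)\Big].$$

A competing rounding is charged only for its squared distance *in excess of* RTN, although each distance is of order $n$.

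## 4 Warm-Started DiscQuant: Algorithm

The algorithm turns the calibration loss on gradually. Write $\Phi_k(e)=\kappa\|e\|^2+\frac kK L(e)$.

> **Input:** Position $y\in[0,1]^n$, loss $L$, parameters $\lambda,\kappa,\beta$.
>
> **Output:** A point $x\in[0,1]^n$.
>
> 1. Let $x^0$ minimize (R) with $\Phi=\Phi_0$. This problem is separable.
> 2. For $k=1,\dots,K$, let $x^k$ minimize (R) with $\Phi=\Phi_k$, subject to $\|x-x^{k-1}\|\le r$.
> 3. Return $x^K$.

Like the theorem of Chee et al., our results leave some weights fractional. These can be stored at higher precision. They can also be rounded independently and without bias. If $\partial_i^2L_{\mathcal D}\le h$ on $[-1,1]^n$ for some $h\ge0$, each such rounding adds at most $h/8$ to the expected loss, since its variance is at most $1/4$.

Unlike their theorem, our results need the random shift. They say nothing about a worst-case position $y$.

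## 5 Applications

### 5.1 Wide Deep Networks

Small curvature in our sense does not make linearization at $w$ accurate. For $n$ divisible by $4$, consider the logit

$$f(e)=n^{-1/2}\sum_{j=1}^n\cos(j\pi/2+e_j).$$

Its Hessian has norm at most $n^{-1/2}$ everywhere. Its gradient at $0$ vanishes on the even coordinates, so (R) with the linearized logit leaves them to RTN. They then add a constant to the variance of $f$, whatever the value of $\lambda$. In contrast, a correction of length $O(1)$ on the odd coordinates cancels typical noise. The repair cost is therefore $O(\lambda)+o(1)$.

Now consider a network of depth $D$ and width $N$. The input is $h_0=s\in\mathbb R^N$ with $\|s\|\le\sqrt N$, and

$$z_l=N^{-1/2}(W_l+\gamma E_l)h_{l-1},\qquad h_l=\sigma(z_l),\qquad f(e;s)=N^{-1/2}\langle\omega,h_D\rangle .$$

Here $e=(E_1,\dots,E_D)$, so $n=DN^2$, and the logits are $(f,0)$. We assume the following.

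- The activation $\sigma$ is $C^2$, and $\sigma,\sigma',\sigma''$ are bounded.
- The hidden weights are arbitrary fixed matrices with $\|W_l\|_{\rm op}\le C_0\sqrt N$.
- The output signs $\omega\in\{\pm1\}^N$ are uniformly random.
- The grid step $\gamma$ is constant, so it may be as large as a typical weight.

Let $\Theta$ be the operator on $L^2(\mathcal D)$ with kernel $\mathbb E_\xi\langle\nabla f(a\xi;s),\nabla f(a\xi;s')\rangle$. Let $\mu(s)=\mathbb E_\xi f(a\xi;s)-f(0;s)$ be the bias caused by the noise.

**Theorem 5.1.** *There is a constant $\beta=\beta(D,\sigma,C_0,\gamma)$ with the following property. Fix $m\ge3$, and take $\lambda=3\beta/m$ and $\kappa=N^{-1/3}$. As $N\to\infty$, the algorithm leaves an expected fraction $O(N^{-1/3})$ of the weights unrounded, and*

$$\mathbb E\min\{1,\ell(x-y;s)\}\le2\lambda\,\mathbb E_\omega\Big[\mathrm{Tr}\,\Theta(\Theta+\lambda)^{-1}+\big\langle\mu,(\Theta+\lambda)^{-1}\mu\big\rangle\Big]+o(1).$$

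If the eigenvalues of $\Theta$ are $O(k^{-\alpha})$ with $\alpha>1$, the first term contributes $O(m^{-(1-1/\alpha)})$. This is the analogue, at noisy weights, of the low-rank assumption of Chee et al. The exponent is better than theirs for $\alpha>2$ and worse for $\alpha<2$, but it applies to the true loss.

The second term is the cost of fitting the single function $\mu$. It contributes $O(1/m)$ when $\mu$ has bounded norm in the reproducing kernel space of $\Theta$.

### 5.2 Vector Quantizers

Chee et al. ask about extending their method to vector quantizers. Split the weights into blocks of size $d$, and give each block an independently shifted copy of a lattice. Let $\mathcal V$ be its Voronoi cell, and let $\pm t_1,\dots,\pm t_p$ be the lattice vectors that define the facets. Set

$$P_k=\big\{\pi+\theta t_k:\ \pi+t_k/2\in\mathcal V\cap(\mathcal V+t_k),\ |\theta|\le\tfrac12\big\}.$$

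This prism joins two opposite facets, so it lies in $\mathcal V$.

Let $\eta_j$ be the RTN error of block $j$. Draw $k_j\in\{1,\dots,p\}$ uniformly, and call the block *active* if $\eta_j\in P_{k_j}$. Cutting $\mathcal V$ into cones over its facets gives $\sum_k\mathrm{vol}(P_k)=d\,\mathrm{vol}(\mathcal V)$. Hence a block is active with probability $d/p$.

Inactive blocks keep their RTN values. For an active block, write $\eta_j=\pi_j+\theta_jt_{k_j}$ and set $y_j=-\theta_j\bmod1$. Parametrize its error as $\pi_j+(x_j-y_j)t_{k_j}$, so that $x_j=0$ and $x_j=1$ are adjacent codewords. Solve (R) in the variables $x_j$.

**Corollary 5.2.** *For convex $\Phi\in C^2$, the resulting error is distributed as $\eta+Au$. Here $\eta$ has independent blocks uniform on $\mathcal V$, the matrix $A$ places $u_jt_{k_j}$ in each active block, and $u$ minimizes $\lambda\|u\|^2+\Phi(\eta+Au)$ over $\|u\|_\infty\le\frac12$.*

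*Proof.* Condition on all $k_j$, the active set, the inactive errors and the $\pi_j$. The $\theta_j$ are then independent and uniform on $[-\frac12,\frac12]$, so $y$ is uniform and Theorem 3.3 applies. It replaces $\theta_j$ by a variable $\xi_j$ with the same conditional law. $\square$

Thus the noise has the shape of the lattice's own Voronoi cell, although only a random subspace is available for repair.

## A Rounding Weights via a Volume Identity

### A.1 Counting stationary points

We use two standard facts about a locally Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ (Evans and Gariepy, 1992, Chapter 3). First, the *area formula* states that for Borel $\varphi\ge0$,

$$\int\varphi(e)\,|\det DF(e)|\,de=\int\sum_{e\in F^{-1}(z)}\varphi(e)\,dz.$$

Second, the gradient of a coordinate of $F$ vanishes almost everywhere on any level set of that coordinate.

Fix $\Phi\in C^2(\mathbb R^n)$, not necessarily convex. Define

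$$v(e)=-\frac{\nabla\Phi(e)}{2\lambda},\qquad H(e)=\frac{\nabla^2\Phi(e)}{2\lambda},\qquad \Xi(e)=e-\mathrm{clip}(v(e)),$$

where clip projects each coordinate onto $[-\frac12,\frac12]$. Let $J(e)=\{i:|v_i(e)|<\frac12\}$ and $\Omega=\Xi^{-1}(Q)$. We write $H_B$ for a principal submatrix, with $\det H_\emptyset=1$.

A feasible point is *stationary* if it satisfies the first-order optimality conditions. For (F), these conditions say exactly that $\Xi(e)=\xi$.

For $i\in J(e)$, row $i$ of $D\Xi$ is row $i$ of $I+H$. For $i\notin J(e)$, the second fact shows that it is almost everywhere row $i$ of $I$. Hence, almost everywhere,

$$\det D\Xi=\det(I+H_J)=\sum_{B\subseteq J}\det H_B .\tag{2}$$

**Lemma A.1.** *Suppose that $x=x(y)$ is stationary for (R) on an event $\mathcal E$, and let $\hat e=x-y$. Then $\hat e\in\Omega$ almost surely on $\mathcal E$. For every Borel $\varphi\ge0$,*

$$\mathbb E\big[\varphi(\hat e,\mathrm{frac}(x))\mathbf 1_{\mathcal E}\big]\le\int_\Omega\ \sum_{B\subseteq J(e)}\varphi(e,B)\,|\det H_B(e)|\,de .$$

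*Proof.* We may assume $y\in(0,1)^n$. The $i$-th partial derivative of the objective in (R) is $2\lambda(\frac12-y_i-v_i)$, where $v=v(\hat e)$. There are three cases.

- If $0<x_i<1$, then $y_i=\frac12-v_i$. So $i\in J(\hat e)$ and $\Xi_i=x_i-\frac12$.
- If $x_i=0$, then $\hat e_i=-y_i\in(-1,0)$ and $v_i\le\frac12+\hat e_i$. So $-\frac12\le\mathrm{clip}(v_i)\le\frac12+\hat e_i$, which gives $|\Xi_i|\le\frac12$.
- If $x_i=1$, then $\hat e_i=1-y_i\in(0,1)$ and $v_i\ge\hat e_i-\frac12$. Symmetrically, $|\Xi_i|\le\frac12$.

For $B\subseteq[n]$, let $\Omega_B=\{e\in\Omega:B\subseteq J(e)\}$ and define

$$Y_B(e)_i=\begin{cases}\frac12-v_i(e)&i\in B,\\-e_i&i\notin B.\end{cases}$$

For $B=\mathrm{frac}(x)$, the three cases show that $\hat e\in\Omega_B$ and $Y_B(\hat e)\in y+\mathbb Z^n$. Therefore

$$\varphi(\hat e,\mathrm{frac}(x))\mathbf 1_{\mathcal E}\le\sum_B\ \sum_{k\in\mathbb Z^n}\ \sum_{e\in\Omega_B:\,Y_B(e)=y+k}\varphi(e,B).$$

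Integrate over $y\in[0,1]^n$. The sum over $k$ turns this into an integral over $\mathbb R^n$. Since $|\det DY_B|=|\det H_B|$, the area formula gives the claim. $\square$

**Lemma A.2.** *In the setting of Lemma A.1, suppose that $\hat e$ lies almost surely on $\mathcal E$ in a Borel set $\mathcal U\subseteq\Omega$. Suppose that $H\succeq0$ and $\Xi$ is injective on $\mathcal U$. Then*

1. *$\Pr[\mathcal E\text{ and }\Xi(\hat e)\in S]\le\mathrm{vol}(S)$ for every Borel $S\subseteq Q$;*
2. *$\displaystyle\mathbb E\big[|\mathrm{frac}(x)|\mathbf 1_{\mathcal E}\big]\le\int_{\Xi(\mathcal U)}\mathrm{df}\big(H(\Xi^{-1}(z))\big)\,dz$, where the inverse is taken in $\mathcal U$.*

*Proof.* All principal minors of $H$ are nonnegative on $\mathcal U$. By Lemma A.1 and (2), the probability in part 1 is at most $\int_{\mathcal U}\mathbf 1_S(\Xi)\det D\Xi$. By injectivity and the area formula, this is at most $\mathrm{vol}(S)$.

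For part 2, differentiate $\sum_{B\subseteq J}t^{|B|}\det H_B=\det(I+tH_J)$ at $t=1$. This gives

$$\sum_{B\subseteq J}|B|\det H_B=\det(I+H_J)\,\mathrm{df}(H_J).$$

Eigenvalue interlacing gives $\mathrm{df}(H_J)\le\mathrm{df}(H)$. Now apply Lemma A.1 with $\varphi(e,B)=|B|\mathbf 1_{\mathcal U}(e)$, followed by the area formula. $\square$

### A.2 The convex case

*Proof of Theorem 3.3.* Problem (F) is strictly convex, so its only stationary point is $T(\xi)$. Thus $\Xi:\Omega\to Q$ is a bijection with inverse $T$.

Apply Lemma A.2 with $\mathcal U=\Omega$ and $\mathcal E$ the whole probability space. The law of $\Xi(\hat e)$ is dominated by the uniform law on $Q$. Both have total mass one, so they are equal. Since $\hat e=T(\Xi(\hat e))$, the first assertion follows. The second is part 2 of the lemma. $\square$

### A.3 Arbitrary local minima

Let $h_1,\dots,h_n$ be the eigenvalues of $H(e)$, and put $W(e)=\prod_{j:\,h_j<0}\max\{0,1+h_j\}$.

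**Proposition A.3.** *Let $\Phi\in C^2(\mathbb R^n)$ be arbitrary, and let $x$ be any local minimizer of (R). For every Borel $\varphi\ge0$,*

$$\mathbb E\big[W(x-y)\,\varphi(x-y)\big]\le\mathbb E_\xi\sum_{e\text{ stationary for (F)}}\varphi(e).$$

*Proof.* At a local minimizer, $H_B\succeq0$ for $B=\mathrm{frac}(x)$. Let $P$ be the positive part of $H_J$. If $H_B\succeq0$, then $\det H_B\le\det P_B$, because $H_J\preceq P$. So these minors sum to at most $\det(I+P)$.

By interlacing, $W\det(I+P)\le|\det(I+H_J)|$. Apply Lemma A.1 to $W\varphi\,\mathbf 1\{H_B\succeq0\}$, then use (2) and the area formula. $\square$

## B Non-Convex Losses

At each stage we use Lemma A.2 to show that the current point is a fine-tuned copy of typical noise. This keeps the next stage inside the region where the loss is regular.

*Proof of Theorem 3.4.* Call a point $z$ *$R$-regular* if $L$ is regular on $\mathrm{Ball}(z,R)$. Let $\Xi_k,\Omega_k,H_k$ be the objects of Appendix A for $\Phi_k$. Let $\mathcal U_k$ be the set of $2r$-regular points of $\Omega_k$, and write $e^k=x^k-y$.

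**Claim I.** *If $e\in\mathcal U_k$, then $\|e-a\Xi_k(e)\|\le r$. Moreover, $H_k\succeq0$ and $\Xi_k$ is injective on $\mathcal U_k$.*

*Proof of Claim I.* Let $\xi=\Xi_k(e)\in Q$. The point $e$ is stationary for (F), and $a\xi$ is feasible. By (1),

$$\Big\langle2(\lambda+\kappa)(e-a\xi)+\tfrac kK\nabla L(e),\ a\xi-e\Big\rangle\ge0 .$$

Hence $\|e-a\xi\|\le\|\nabla L(e)\|/2\lambda\le r$.

Wherever $L$ is regular we have $\nabla^2\Phi_k\succeq\kappa I$, so $H_k\succeq0$ on $\mathcal U_k$. Suppose $e,e'\in\mathcal U_k$ have the same image $\xi$. Then $\|e-e'\|\le2r$, so the objective of (F) is strictly convex on the segment between them. Both points are stationary, so they coincide. $\square$

Let $\mathcal E_k$ be the event that the following hold for all $j\le k$:

- $x^j$ is stationary for (R) with $\Phi_j$;
- $e^j\in\mathcal U_j$;
- $a\Xi_j(e^j)$ is $4r$-regular.

**Claim II.** *Almost surely on $\mathcal E_{k-1}$, the $k$-th program is strongly convex, $x^k$ is stationary for (R) with $\Phi_k$, and $e^k\in\mathcal U_k$.*

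*Proof of Claim II.* By Claim I, $e^{k-1}$ is within distance $r$ of a $4r$-regular point, so it is $3r$-regular. The $k$-th objective $G_k$ is therefore $\kappa$-strongly convex on $\mathrm{Ball}(x^{k-1},r)$.

Put $d=x^k-x^{k-1}$. The first-order conditions give $\langle\nabla G_{k-1}(x^{k-1}),d\rangle\ge0$ and $\langle\nabla G_k(x^k),d\rangle\le0$. Thus

$$\kappa\|d\|^2\le\big\langle\nabla G_k(x^k)-\nabla G_k(x^{k-1}),d\big\rangle\le-\tfrac1K\big\langle\nabla L(e^{k-1}),d\big\rangle .$$

It follows that $\|d\|\le2\sqrt\beta/(K\kappa)<r$. The ball constraint is inactive, so $x^k$ is stationary for (R). Also $e^k$ is $2r$-regular, and $e^k\in\Omega_k$ by Lemma A.1. $\square$

For $\Phi_0$, the solution of (F) is $a\xi$. By the proof of Theorem 3.3, $\Xi_0(e^0)$ is uniform and $e^0=a\Xi_0(e^0)$. So $\Pr[\mathcal E_0]\ge1-\delta$.

For $k\ge1$, the two claims allow us to apply Lemma A.2 on $\mathcal E_{k-1}$. Take $S$ to be the set of $z\in Q$ for which $az$ is not $4r$-regular. We obtain $\Pr[\mathcal E_{k-1}\setminus\mathcal E_k]\le\delta$. Hence $\mathcal E=\mathcal E_K$ has probability at least $1-(K+1)\delta$.

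On $\mathcal E$, set $\xi=\Xi_K(e^K)$. By Lemma A.2, the resulting subprobability law is dominated by the uniform law. Off $\mathcal E$, draw $\xi$ from the normalized difference of these two measures. Then $\xi$ is exactly uniform.

On $\mathcal E$, the point $e^K$ is stationary for (F) and lies in $\mathrm{Ball}(a\xi,r)$, where the objective is strictly convex. So $e^K=T(\xi)$.

Finally, on $\mathcal U_K$ we have $\mathrm{df}(H_K)\le\mathrm{Tr}\,H_K\le(\beta+3\kappa n)/2\lambda$. Part 2 of Lemma A.2 gives the bound on fractional coordinates. $\square$

## C Generalization

**Lemma C.1.** *Let $C$ be compact and convex. Let $\ell(\cdot\,;s)\ge0$ be $C^1$ losses with $\|\nabla\ell\|^2\le2\beta\ell$ on $C$, whose mean is finite at some point of $C$. Let $q\ge0$ be a fixed $C^1$ function. Suppose that*

$$G(e)=q(e)+\frac1m\sum_{j=1}^m\ell(e;s_j)$$

*is $2\lambda$-strongly convex on $C$ for every sample, where $\lambda=3\beta/m$. Its minimizer $e$ over $C$ satisfies $\mathbb E\,\ell(e;s)\le2\,\mathbb E\min_CG$ for a fresh sample $s$.*

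*Proof.* Let $e'$ be the minimizer after replacing $s_1$ by $s$. Comparing first-order conditions as in Claim II gives

$$2\lambda\|e-e'\|\le\frac{\|\nabla\ell(e;s_1)\|+\|\nabla\ell(e;s)\|}{m}.$$

The gradient assumption makes $\sqrt\ell$ Lipschitz on $C$ with constant $\sqrt{\beta/2}$. Therefore

$$\sqrt{\ell(e';s_1)}\le\sqrt{\ell(e;s_1)}+\frac{\beta}{2\lambda m}\Big(\sqrt{\ell(e;s_1)}+\sqrt{\ell(e;s)}\Big).$$

Let $A^2=\mathbb E\,\ell(e;s)=\mathbb E\,\ell(e';s_1)$ and $B^2=\mathbb E\,\ell(e;s_1)$. Both are finite by the Lipschitz bound. Taking $L^2$ norms gives $A\le B+(A+B)/6$, so $A^2\le\frac{49}{25}B^2\le2B^2$. By symmetry of the samples and $q\ge0$, we have $B^2\le\mathbb E\min_CG$. $\square$

*Proof of Theorem 3.5.* Write $p=p_w(\cdot|s)$ and $\hat p=p_{w+e}(\cdot|s)$. Then

$$\nabla\ell=\sum_t(\hat p_t-p_t)\nabla f_t,\qquad \nabla^2\ell=\mathrm{Cov}_{t\sim\hat p}(\nabla f_t)+\sum_t(\hat p_t-p_t)\nabla^2f_t .$$

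Suppose $(\xi,s)$ is good. On $\mathrm{Ball}(a\xi,4r)$, Pinsker's inequality gives

$$\|\nabla\ell\|^2\le\beta\|\hat p-p\|_1^2\le\min\{4\beta,\,2\beta\ell\}.$$

The covariance term is positive semidefinite with trace at most $\beta$. The last term has operator norm at most $\kappa$. So $\ell$ is regular on this ball.

Regularity is preserved by averaging. Thus the failure probability in the hypothesis of Theorem 3.4 is at most $m\delta$ on average over the samples.

Apply that theorem conditionally on the samples. Its bound on fractional coordinates gives part 1, since $(\beta+3\kappa n)/2\lambda=m/6+\kappa mn/2\beta$. The coupled noise $\xi$ is uniform for every value of the samples, so it is *independent* of them.

Fix $\xi$, and define $\tilde\ell(e;s)=\ell(e;s)\,\mathbf 1\{(\xi,s)\text{ is good}\}$. Let $\tilde T$ be the fine-tuned point computed with $\tilde\ell$ in place of $\ell$. Then $\ell(x-y;s)=\tilde\ell(\tilde T;s)$ unless the coupling fails or one of the $m+1$ pairs is not good. These exceptions have total probability at most $(K+1)m\delta+(m+1)\delta\le\delta'$.

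It remains to show that, for each $\xi$,

$$\mathbb E\big[\min\{1,\tilde\ell(\tilde T;s)\}\,\big|\,\xi\big]\le2\min\{1,\mathrm{rep}(\xi)\}.$$

This is trivial if $\mathrm{rep}(\xi)\ge1$. Otherwise take any $u$ whose value in the definition of $\mathrm{rep}(\xi)$ is below $1$. Then $\|u\|^2<1/\lambda\le r^2$, because $m\ge3$. Also $\|a\xi+u-\xi\|_\infty\le\frac12$. So $a\xi+u$ lies in $C=(\xi+Q)\cap\mathrm{Ball}(a\xi,r)$.

Apply Lemma C.1 to $\tilde\ell$ on $C$, with $q(e)=(\lambda+\kappa)\|e-a\xi\|^2$. Since $\tilde\ell\le\ell$,

$$\mathbb E\big[\tilde\ell(\tilde T;s)\,\big|\,\xi\big]\le2\big(L_{\mathcal D}(a\xi+u)+(\lambda+\kappa)\|u\|^2\big).$$

Taking the infimum over $u$ finishes the proof. $\square$

*Proof of Corollary 3.6.* Let $V_R(t)$ and $V_F(t)$ be the optimal values of (R) and (F) with $\Phi=tL$. Theorem 3.3 and Lemma C.1 give $\mathbb E\,L_{\mathcal D}(x-y)\le2\,\mathbb E\,V_F(1)$.

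Both value functions are concave and Lipschitz on $[0,1]$. For almost every $t$, each derivative equals $L$ at the corresponding minimizer. By Theorem 3.3, the two derivatives have equal expectations. Since $V_F(0)=0$, integrating gives

$$\mathbb E\,V_F(1)=\mathbb E\,[V_R(1)-V_R(0)].$$

For $z\in\{0,1\}^n$ we have $\langle\mathbf 1-2y,z\rangle=\|z-y\|^2-\|y\|^2$. Also $V_R(0)$ is attained at $x^{\rm RTN}$. Hence

$$V_R(1)-V_R(0)\le L(z-y)+\lambda\big(\|z-y\|^2-\|x^{\rm RTN}-y\|^2\big).$$

Choose $z$ as a function of $y$ alone, and average over the samples. $\square$

## D Wide Networks

*Proof of Theorem 5.1.* Constants $C$ depend only on $D,\sigma,C_0,\gamma$. Constants $C_R$ may also depend on $R$.

**Claim I.** *There is a constant $\beta$ such that the following holds for each fixed $R$, each input $s$ and all large $N$. With probability at least $1-\exp(-N^{1/6})$ over $(\omega,\xi)$, on $\mathrm{Ball}(a\xi,R)$,*

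$$\|\nabla f\|^2\le\beta,\qquad \|\nabla f\|_\infty+\|\nabla^2f\|_{\rm op}\le C_RN^{-2/5}.$$

*Proof of Claim I.* An $N\times N$ matrix with independent, centered, bounded entries has operator norm at most $C\sqrt N$ except with probability $e^{-N}$. So we may assume that $M_l=N^{-1/2}(W_l+\gamma E_l)$ has operator norm at most $C$ throughout the ball.

Let $b_l=\partial f/\partial h_l$. Then

$$b_D=N^{-1/2}\omega,\qquad b_{l-1}=M_l^T\big(\sigma'(z_l)\odot b_l\big),$$

and so $\|b_l\|\le C$. At the center of the ball, each entry of $b_l$ is a linear form in the signs $\omega$ with variance at most $C/N$. By Hoeffding's inequality and a union bound, all these entries are at most $N^{-2/5}$ in absolute value with the required probability.

Differentiate along any unit direction inside the ball, and denote the derivative by a dot. Since $\|h_l\|\le C\sqrt N$, forward induction gives $\|\dot z_l\|+\|\dot h_l\|\le C$. The backward recursion gives

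$$\|\dot b_{l-1}\|\le C\big(N^{-1/2}+\|b_l\|_\infty+\|\dot b_l\|\big),\qquad \dot b_D=0 .$$

Induct downwards on $l$, integrating along rays from the center. This gives $\|b_l\|_\infty+\|\dot b_l\|\le C_RN^{-2/5}$ on the ball.

Finally,

$$\nabla_{E_l}f=\gamma N^{-1/2}\big(\sigma'(z_l)\odot b_l\big)h_{l-1}^T.$$

This matrix has Frobenius norm at most $C$ and entries at most $C\|b_l\|_\infty$. Its directional derivative has Frobenius norm at most $C(\|b_l\|_\infty+\|\dot b_l\|+N^{-1/2})$. $\square$

Since $m$ is fixed, so is $r$, and $K=O(N^{1/3})$. Apply Theorem 3.5 for each $\omega$. By Claim I, the average of $\delta'$ is smaller than every power of $1/N$. This proves the bound on fractional weights. It remains to bound the repair cost.

On $[-1,1]^n$, the function $f$ and its first two derivatives are always at most $N^{O(D)}$. The exceptional events of Claim I therefore contribute $o(1)$ to every moment below. We also use the Poincaré inequality on the unit cube, $\mathrm{Var}\,F(\xi)\le\mathbb E\|\nabla F(\xi)\|^2$.

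Let $\Delta(s)=f(a\xi;s)-f(0;s)$. Let $\Theta_\xi$ be the operator with kernel $\langle\nabla f(a\xi;s),\nabla f(a\xi;s')\rangle$, so that $\Theta=\mathbb E_\xi\Theta_\xi$.

**Claim II.** *We have $\mathbb E\|\Theta_\xi-\Theta\|_{\rm HS}^2=o(1)$. For every $\omega$,*

$$\mathbb E_\xi\big\langle\Delta,(\Theta+\lambda)^{-1}\Delta\big\rangle\le\mathrm{Tr}\,\Theta(\Theta+\lambda)^{-1}+\big\langle\mu,(\Theta+\lambda)^{-1}\mu\big\rangle .$$

*Proof of Claim II.* The gradient in $\xi$ of a kernel entry is a sum of two Hessian–gradient products. Its mean square is $o(1)$ by Claim I, uniformly in $s,s'$. The Poincaré inequality gives the first assertion.

For $\varphi\in L^2(\mathcal D)$, the same inequality gives

$$\mathrm{Var}_\xi\langle\varphi,\Delta\rangle\le\mathbb E_\xi\big\|\mathbb E_s[\varphi(s)\nabla f(a\xi;s)]\big\|^2=\langle\varphi,\Theta\varphi\rangle .$$

So $\Delta$ has mean $\mu$ and covariance at most $\Theta$, which gives the second assertion. $\square$

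We now construct the correction

$$\psi=(\Theta+\lambda)^{-1}\Delta,\qquad u=-\mathbb E_s\big[\psi(s)\nabla f(a\xi;s)\big].$$

Below, $O_P$ and $o_P$ refer to probability over $(\omega,\xi)$. Averaging over $\omega$ and using that $\sigma$ is bounded gives $\mathbb E\|\Delta\|^2\le C$. Hence $\|\psi\|=O_P(1)$.

By Cauchy–Schwarz and Claim I, $\|u\|=O_P(1)$ and $\|u\|_\infty=o_P(1)$. Since $a\to1$, the correction $u$ is admissible with probability $1-o(1)$.

Claim I holds for every fixed $R$, so it controls the Taylor remainder between $a\xi$ and $a\xi+u$. Together with Claim II, it gives in $L^2(\mathcal D)$

$$f(a\xi+u;\cdot)-f(0;\cdot)=\Delta-\Theta_\xi\psi+o_P(1)=\lambda\psi+o_P(1).$$

Also $\|u\|^2=\langle\psi,\Theta_\xi\psi\rangle=\langle\psi,\Theta\psi\rangle+o_P(1)$. Changing a binary logit by $t$ produces KL divergence at most $t^2/8$. Therefore

$$\mathrm{rep}(\xi)\le\frac{\lambda^2}{8}\|\psi\|^2+\lambda\langle\psi,\Theta\psi\rangle+o_P(1)\le\lambda\big\langle\Delta,(\Theta+\lambda)^{-1}\Delta\big\rangle+o_P(1).$$

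Truncate at $1$ and take expectations. Claim II and part 2 of Theorem 3.5 give the stated bound. $\square$
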